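# Lower bounds for the mean-variance problem in a delayed market with jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-financing mean-variance portfolio selection in the market of David (2008), where the risky price solves a linear stochastic delay equation with jumps. The coefficients are constant, the volatility is positive, the two delay weights are nonnegative and not both zero, and the Lévy measure is finite with a second moment. For any target other than the riskless return, we show that the minimal variance is positive if and only if the price can jump upwards. Otherwise an explicit square-integrable portfolio reaches the target with certainty. We then let the intensity of the upward jumps tend to zero. We find the logarithmic asymptotics of the minimal variance, with exact constants, for bounded jumps and, when the moving average has positive weight, for jumps of Merton or Kou type.

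**Key-words:** Stochastic delay equations with jumps, mean-variance problem, signed martingale measure, Sharpe ratio.

*Mathematics Subject Classification (2020):* 93E20, 91G10, 34K50, 60G44.

## 1 Introduction

Control problems with delay are infinite dimensional, and most explicit solutions rely on relations between the coefficients which reduce the dimension [14, 10]. David [7] extended this method to jumps and delayed controls, and applied it to the mean-variance problem for an asset whose price depends on its own past. In later work on mean-variance problems with delay, such as [1, 11], the delay is placed in the wealth equation or in the execution of orders. We ask how much of David's solution survives when the delay is in the price and trading is self-financing.

For general semimartingale prices, the mean-variance problem is governed by the opportunity process of Černý and Kallsen [4]. Černý and Czichowsky [3] characterized its nondegeneracy by the existence of suitable signed martingale densities. Černý, Ruf and Schweizer [5] gave explicit criteria when returns are independent. In a delayed market the returns are dependent and their drift is unbounded, and these results do not say whether such a density exists. We settle this question and estimate the smallest norm of such a density. We know of no earlier answer for this market.

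Let $B$ be a Brownian motion and $\tilde N(dt,dk)=N(dt,dk)-\lambda(dk)dt$ an independent compensated Poisson random measure. The interest rate is $b$, and the risky price satisfies

$$
\begin{cases}
dS(t)=(\mu S(t)+Q(t))dt+\sigma S(t)dB(t)+S(t^-)\displaystyle\int k\,\tilde N(dt,dk),& t\in[0,T],\\
S(t)=\xi(t),& t\in[-\delta,0],
\end{cases}
$$

where

$$Q(t)=\alpha\int_{t-\delta}^tS(s)ds+\beta S(t-\delta).$$

This is the market of [7, Section 5] with constant coefficients. Jumps are proportional to the price, as in the wealth equation of that paper. Throughout, $\sigma>0$, $\alpha,\beta\ge0$, $\alpha+\beta>0$, the path $\xi$ is bounded away from zero, and $\lambda$ is finite with a second moment.

Put $D=Q/S$. A self-financing agent who holds the amount $\pi X$ in the risky asset has wealth

$$dX=bX\,dt+\pi X(t^-)\Big[(\mu-b+D)dt+\sigma dB+\int k\,\tilde N(dt,dk)\Big].\tag{1.1}$$

We allow the criterion to involve the average $Y(T)=\int_{(T-\delta)^+}^T\pi X\,dt$ with any weight $\theta\in\mathbb R$. The usual problem is the case $\theta=0$.

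**Problem 1.1** *Given $A\ne X(0)e^{bT}$, minimize the variance of $X(T)+\theta Y(T)$ over admissible portfolios with $\mathbb E[X(T)+\theta Y(T)]=A$.*

The infimum has the form

$$(A-X(0)e^{bT})^2\frac{L}{1-L},\qquad L\in[0,1],\tag{1.2}$$

so that the maximal Sharpe ratio is $\sqrt{1/L-1}$.

In (1.1), past prices are multiplied by the present number of shares. The proof of [7, Proposition 5.2] treats them as if they were multiplied by the past numbers of shares. In that reduced model, when $\theta=\beta$ and $\alpha=\beta b$, the process $X+\beta Y$ is the wealth in a market without memory, for which

$$\log\frac1L=\frac{T(\mu-b+\beta)^2}{\sigma^2+\int k^2\lambda(dk)}.\tag{1.3}$$

No formula of this kind holds for (1.1). Theorem 3.1 shows that without upward jumps, an admissible portfolio attains the target $A$ almost surely. Theorem 3.2 shows that upward jumps, however small or rare, force $L>0$ for every horizon.

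Our second result measures this effect. Let $\lambda=\lambda^-+\varepsilon\lambda^+$, where $\lambda^-$ and $\lambda^+$ carry the downward and the upward jumps, and let $\varepsilon\to0$. If the largest upward jump is $\bar k<\infty$, then (Theorem 4.1)

$$\log\frac1L\sim\frac{\sigma^2T}{2}\left(\frac{\log(1/\varepsilon)}{\log(1+\bar k)}\right)^2.$$

If $\alpha>0$ and the upward jumps satisfy the tail condition (4.3), which covers the laws of Merton and Kou, then (Theorem 4.2)

$$\log\frac1L\sim\frac{\sigma^2T}{8}\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^2.$$

The delay causes these divergences, yet neither formula involves its length or its weights.

Section 2 contains the assumptions and three preliminary results. Section 3 proves the criterion for $L>0$, and Section 4 proves the two asymptotic formulas. In Section 5 we treat two examples and show that the condition $\alpha>0$ cannot be removed from the second formula.

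## 2 Notation and preliminary results

We use the augmented filtration $(\mathcal F_t)$ of $B$ and $N$, and assume the following.

(A.1) $\sigma>0$, $\alpha\geq0$, $\beta\ge0$ and $\alpha+\beta>0$.

(A.2) $\lambda=\lambda^-+\varepsilon\lambda^+$ with $0<\varepsilon\le1$. Here $\lambda^-$ and $\lambda^+$ are finite, possibly zero, measures on $(-1,0)$ and $(0,\infty)$, and $\int k^2\lambda^+(dk)<\infty$.

(A.3) $\xi$ is càdlàg and $\inf\xi>0$. By scaling, we take $\xi(0)=1$.

The positive constants $c,C$ may change from line to line. They may depend on the data, including $\lambda^\pm$, but never on $\varepsilon$. We write $\mathcal E$ for the stochastic exponential and $(\tau_i,k_i)$ for the successive atoms of $N$. Set

$$v=\sigma^2T,\qquad \hat\lambda=\int k\,\lambda(dk),$$

$$W(t)=\Big(\mu-\hat\lambda-\frac{\sigma^2}2\Big)t+\sigma B(t),\qquad \Gamma(t)=W(t)+\sum_{\tau_i\le t}\log(1+k_i).$$

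Variation of constants gives, for $0\le s\le t$,

$$S(t)=e^{\Gamma(t)-\Gamma(s)}S(s)+\int_s^te^{\Gamma(t)-\Gamma(r)}Q(r)dr.\tag{2.1}$$

Hence $S$ and its left limits are positive, $D$ is positive and càdlàg, and

$$\log S(t)=\Gamma(t)+\int_0^tD(s)ds.\tag{2.2}$$

We describe a portfolio by $w(t)=e^{b(T-t)}\pi(t)X(t^-)$. With the bounded function $m(t)=\mu-b+\theta e^{-b(T-t)}1_{\{t\ge T-\delta\}}$, define

$$dR=(m+D)dt+\sigma dB+\int k\,\tilde N(dt,dk),\qquad G^w(t)=\int_0^tw\,dR.$$

Then $X(T)+\theta Y(T)=X(0)e^{bT}+G^w(T)$. A predictable process $w$ is *admissible*, written $w\in\mathcal A$, if

$$\mathbb E\int_0^Tw^2dt+\mathbb E\sup_{t\le T}G^w(t)^2<\infty.$$

**Proposition 2.1 Efficient frontier.** *The infimum in Problem 1.1 is (1.2), with*

$$L=\inf_{w\in\mathcal A}\mathbb E\big[(1-G^w(T))^2\big].$$

*Proof.* The terminal gains form a vector space. A gain $G$ with mean zero has $\mathbb E(1-G)^2\ge1$. A gain with mean one has $\min_{x}\mathbb E(1-xG)^2=\operatorname{Var}G/(1+\operatorname{Var}G)$. The infimum of the variance at mean one is therefore $L/(1-L)$, and scaling gives (1.2). $\square$

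The next result shows that the delayed drift keeps the price from staying low.

**Proposition 2.2 Low prices.** *There are $c,\gamma>0$ such that, for $0\le s<t\le T$ with $t-s\le\delta$ and for $0<y\le c$,*

$$\mathbb P\Big(\sup_{[s,t]}S<y\Big)\le2\exp\big(-c(t-s)y^{-\gamma}\big).$$

*Proof.* Extend $\Gamma$ by constants outside $[0,T]$. Let $n=\lceil2T/\delta\rceil$, $h\le\min(1,\delta/2)$ and $r=(n+1)h$.

Suppose that the oscillation of $\Gamma$ on $[u-h,u]$ is at most $1$. If $-\delta\le u\le h$, then $S(u)\ge c$. If $h<u\le T$, then (2.1) gives

$$S(u)\ge e^{-1}\int_{u-h}^uQ(x)dx\ge e^{-1}(\alpha+\beta)h^2\inf_{|x-(u-\delta)|\le h}S(x).$$

For the term in $\alpha$, we used that $[x-\delta,x]$ contains $[u-\delta,u-\delta+h]$ when $x\in[u-h,u]$.

Let $E_u$ be the event that the oscillation of $\Gamma$ is at most $1$ on each interval $[u-j\delta-r,u-j\delta+r]$, $0\le j\le n$. Every use of the last inequality moves back in time by at least $\delta/2$. After at most $n$ uses we obtain $S(u)\ge c_1h^{2n}$ on $E_u$, with $c_1>0$ constant.

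For $h\le c$ we have $\mathbb P(E_u)\ge1/2$. The interval $[s,t]$ contains $\lfloor(t-s)/(2r)\rfloor$ non-overlapping intervals $[u-r,u+r]$. Their translates by multiples of $\delta$ do not overlap either, because $t-s\le\delta$. The corresponding events $E_u$ are thus independent, and

$$\mathbb P\Big(\sup_{[s,t]}S<c_1h^{2n}\Big)\le2\cdot2^{-(t-s)/(2r)}.$$

This is the claim with $\gamma=1/(2n)$. $\square$

We shall use two functionals of the Brownian path. The first is the downward truncated variation of Łochowski [12],

$$F=\sup\sum_j\big(W(s_j)-W(t_j)-1\big)\ge0,$$

where the supremum is over finite, possibly empty, families $0\le s_1\le t_1\le s_2\le\dots\le T$. The second, denoted by $\varrho$, is the largest $h\le\min(1,\delta/2)$ such that $|W(t)-W(s)|\le1$ whenever $|t-s|\le h$.

**Proposition 2.3 Gaussian estimates.** *For $p\ge0$, $0\le\eta<1/(2v)$ and $q>0$,*

$$\log\mathbb E\,e^{pF+\eta F^2}\le\frac{vp^2}{2(1-2v\eta)}+C_\eta(1+p),\qquad \mathbb E\,e^{q\log^2\varrho}\le C_q.$$

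*Proof.* Define $F_0$ like $F$, with $\sigma B$ in place of $W$. Then $F\le F_0+C$. By uniform continuity, only intervals longer than some positive random length contribute positive terms, so $F_0$ is finite.

Adding $\int_0^\cdot g\,dt$ to $B$ changes $F_0$ by at most $\sqrt v\,\|g\|_{L^2}$. By Borell's inequality [2], a finite measurable functional with this property exceeds its median by more than $x\geq0$ with probability at most $e^{-x^2/(2v)}$. Consequently

$$\mathbb E\,e^{pF+\eta F^2}\le\int_0^\infty e^{p(C+x)+\eta(C+x)^2}\,\frac xv\,e^{-x^2/(2v)}dx.$$

Completing the square gives the first bound. The second follows from $\mathbb P(\varrho<h)\le Ch^{-1}e^{-c/h}$, which holds for small $h$ by the reflection principle and a union bound. $\square$

## 3 Riskless portfolios and signed martingale densities

We begin with a doubling strategy in the sense of Harrison and Kreps [8]. Because of Proposition 2.2, it succeeds so quickly that it is square integrable.

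**Theorem 3.1 Square-integrable doubling.** *Under (A.1)–(A.3) there is $w\in\mathcal A$ such that*

$$G^w(T)\ge1\ \text{ a.s.},\qquad \mathbb E\big[(G^w(T)-1)^2\big]\le C\varepsilon\int k^2\lambda^+(dk).$$

*In particular, if $\lambda^+=0$, then $L=0$ and Problem 1.1 has a solution with zero variance.*

*Proof.* Let $q=10/(\gamma\sigma^2)$ and $p(t)=q/(T-t)$. On $[0,T)$ put $M=\mathcal E(-\int p\,dR)$. Define

$$\tau=\inf\{t<T:M(t)\le1/2\}\wedge T,\qquad w(t)=2p(t)M(t^-)1_{\{t\le\tau,\ t<T\}}.$$

Then $G^w(t)=2(1-M(t\wedge\tau))$ for $t<T$.

Before $\tau$, the terms in $D$ and in $dB$ cancel in $d\log S+p^{-1}d\log(2M)$. A jump contributes $\log(1+k)+p^{-1}\log(1-pk)\le0$. Therefore

$$d\log S+p^{-1}d\log(2M)\le(C-\sigma^2p/2)dt.$$

Since $\log(2M)>0$ before $\tau$, integration by parts gives, for $t<\tau$,

$$\int_0^t\frac{d\log(2M)}{p}=\frac{\log(2M(t))}{p(t)}-\frac{\log2}{p(0)}+\frac1q\int_0^t\log(2M)ds\ge-C.$$

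Thus $S(t)\le C(T-t)^{5/\gamma}$ for $t<\tau$. Applying Proposition 2.2 on $[T-2h,T-h]$, we obtain for small $h$

$$\mathbb P(\tau>T-h)\le2\exp(-ch^{-4}).\tag{3.1}$$

In particular $\tau<T$ and $G^w(T)\ge1$ almost surely.

Since $D\ge0$ and $k_i>-1$, on $\{t<\tau\}$ we have

$$0<M(t)\le e^{C\int_0^tp\,ds}\,\mathcal E\Big(-\sigma\int p\,dB\Big)(t)\prod_{\tau_i\le t}(1+p(\tau_i)).$$

The fourth moment of the right-hand side is at most $\exp(C\int_0^t(1+p)^4ds)\le\exp(C(T-t)^{-3})$. By (3.1) and the Cauchy–Schwarz inequality,

$$\mathbb E\int_0^Tw^2dt\le C\int_0^Th^{-2}\exp(Ch^{-3}-ch^{-4})dh\le C.$$

Finally, $wD\ge0$ and $G^w<1$ before $\tau$, so

$$\int_0^tw\,(dR-D\,ds)\le G^w(t)\le1+(\Delta G^w(\tau))^+.$$

The absolute value of the left-hand side has a square-integrable supremum. Moreover,

$$\mathbb E\big[((\Delta G^w(\tau))^+)^2\big]\le\varepsilon\int k^2\lambda^+(dk)\ \mathbb E\int_0^Tw^2dt.$$

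This proves admissibility and the stated bound. $\square$

With upward jumps this portfolio can overshoot its target. We now show that no admissible portfolio can make the resulting variance arbitrarily small.

**Theorem 3.2 Lower bound.** *Under (A.1)–(A.3), if $\lambda^+\ne0$ then $L>0$.*

The proof uses the classical duality with signed martingale measures [15]. By Theorem 3.1, no nonnegative density can assign price zero to all admissible gains. We therefore offset the large values of $D$ by giving the upward jumps a *negative* intensity.

Fix $a>0$, $k_0>0$ and a Borel set $K\subset[k_0,\infty)$ with $\lambda(K)>0$. Put

$$\Lambda=\int_Kk\,\lambda(dk),\qquad \nu=\min(1,\lambda(K)).$$

Call a time $t\in(0,T]$ *active* if $D(t^-)>a$, and let $\chi$ be the indicator of the active times. Define

$$\sigma\psi(t)=m(t)-\hat\lambda+(1-\chi(t))D(t^-),\qquad \varphi(t,k)=-1-\frac{\chi(t)D(t^-)}{\Lambda}1_K(k),$$

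$$\mathcal N=-\int\psi\,dB+\iint\varphi\,\tilde N(dt,dk),\qquad Z=\mathcal E(\mathcal N),\qquad Z^*=\sup_{t\le T}|Z(t)|.$$

These choices give $m+D-\sigma\psi+\int k\varphi\,\lambda(dk)=0$ for almost every $t$. By Itô's formula, $R+[R,\mathcal N]$ and $ZG^w$ are local martingales for every $w\in\mathcal A$. If $Z^*\in L^2$, then $Z$ and $ZG^w$ are martingales, so $\mathbb E[Z(T)(1-G^w(T))]=1$. The Cauchy–Schwarz inequality yields

$$1/L\le\mathbb E[(Z^*)^2].\tag{3.2}$$

Let $\zeta$ be the time of the first jump which is inactive or has size outside $K$, with $\zeta=T$ if there is none. Such a jump sends $Z$ to zero. Let $J$ be the number of jumps before $\zeta$, and let $D^*=\sup_{t<\zeta}D(t)$. Since $\Lambda\ge k_0\lambda(K)$, the formula for the stochastic exponential gives

$$Z^*\le C\,\mathcal E^*\exp\Big(\frac1{k_0}\int_0^\zeta\chi D\,dt\Big)\Big(1+\frac{D^*}{k_0}\Big)^J\nu^{-J},\tag{3.3}$$

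where $\mathcal E^*=\sup_t\mathcal E(-\int\psi\,dB)(t)$. As $|\psi|\le C(1+a)$, Doob's inequality gives

$$\log\|\mathcal E^*\|_q\le C_q(1+a^2),\qquad q>1.\tag{3.4}$$

We bound $J$, $D^*$ and the integral in (3.3) in terms of the Brownian path alone. For this we use the drawdown

$$U(t)=\log\sup_{[-\delta,t]}S-\log S(t),$$

which satisfies $D\le(\alpha\delta+\beta)e^U$.

**Lemma 3.3 Pathwise bounds.**

*(i) $U\le C+F$ on $[0,\zeta)$, and $D^*\le Ce^F$.*

*(ii) If $0\le\kappa\le\log(1+k_0)$ and $a\ge(\alpha\delta+\beta)e^{1+\kappa}$, then*

$$\int_0^\zeta\chi D\,dt+\kappa J\le C+F.$$

*(iii) If in addition $K$ is bounded, then $\log(1+D^*)\le C_{a,K}(1+\log(1/\varrho))$.*

*The constants in (i) and (ii) do not depend on $a$, $K$ or $\kappa$.*

*Proof.* All jumps before $\zeta$ are upward and occur at active times.

(i) For $0\le s\le t<\zeta$, (2.2) gives

$$\log S(s)-\log S(t)\le W(s)-W(t)\le1+F.$$

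Hence $U(t)\le U(0)+1+F$, which implies both claims.

(ii) Before $\zeta$ the process $U$ has only downward jumps, so $\{t\in(0,\zeta):U(t)>0\}$ is open. Let $(s,s')$ be one of its components. The running maximum of $S$ is constant on $[s,s')$, and $U(s)=0$ unless $s=0$.

Every active $t<\zeta$ satisfies $U(t^-)>1+\kappa$, and so lies in $(s,s']$ for some component. For such $t$, (2.2) gives

$$1+\kappa<U(t^-)=U(s)+W(s)-W(t)-\int_s^tD\,dr-\sum_{s<\tau_i<t}\log(1+k_i).$$

It follows that

$$\int_s^tD\,dr+\kappa\,\#\{i:s<\tau_i\le t\}\le U(s)+W(s)-W(t)-1.$$

Choose one active time for each of finitely many components and add these inequalities. The right-hand sides sum to at most $U(0)+F$. Taking the supremum over all choices proves (ii).

(iii) Here constants may depend on $a$ and $K$. For $-\delta\le t<\zeta$ let

$$H(t)=\sup\{S(r)/S(s):-\delta\le s\le r\le t,\ r-s\le\varrho\}\ge1.$$

This function is nondecreasing, and $H(0)\le C$.

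Let $0\le s\le r\le s+\varrho$ with $r<\zeta$. By (2.2), $S\le eS(r)$ on $[s,r]$. Since $e\alpha\varrho\le a/2$,

$$Q(r)\le\alpha\int_{s-\delta}^sS\,dx+\alpha\int_s^rS\,dx+\beta S(r-\delta)\le H(r-\delta)Q(s)+\frac a2S(r).\tag{3.5}$$

If $r\ge\varrho$, average (3.5) over $s\in[r-\varrho,r]$ and use $\int_{r-\varrho}^rQ\,ds\le eS(r)$, which follows from (2.1). If $r<\varrho$, take $s=0$ and use $S(r)\ge e^{-1}$. In both cases

$$D(r)\le CH(r-\delta)/\varrho.\tag{3.6}$$

Now let $0\le s\le t\le s+\varrho$ with $t<\zeta$. If $u\in(s,t]$ is active, letting $r\uparrow u$ in (3.5) gives $\frac a2S(u^-)\le H(t-\delta)D(s)S(s)$. By (3.6) and the boundedness of $K$,

$$S(u)\le CH(t-\delta)^2S(s)/\varrho.\tag{3.7}$$

Let $u^*$ be the supremum of $s$ and of the active times in $(s,t]$. Either $u^*=s$, or $u^*$ is active, or $u^*$ is a continuity point of $S$ and a limit of active times. In each case (3.7) holds at $u^*$. On $(u^*,t]$ there is no jump and $D\le a$ almost everywhere, so $S(t)\le e^{1+a}S(u^*)$.

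Splitting at $0$ the pairs with $s<0<t$, we conclude that

$$H(t)\le CH(t-\delta)^2/\varrho,\qquad0\le t<\zeta.$$

At most $\lceil T/\delta\rceil$ iterations give $\log H(t)\le C(1+\log(1/\varrho))$. Then (3.6) proves (iii). $\square$

**Lemma 3.4 From the number of jumps to the variance.** *For every $\Theta>1$ there are $\eta>0$, $q>1$ and $C_\Theta$, independent of $a$, $K$ and $\varepsilon$, with the following property. Suppose that*

$$J\le n+F/\kappa\qquad\text{and}\qquad Z^*\le Ve^{\eta F^2}\nu^{-J}$$

*for numbers $n\ge0$, $\kappa>0$ and a random variable $V\in L^q$. Then $Z^*\in L^2$ and*

$$\log\frac1L\le\Theta\,\frac v2\Big(\frac{\log\nu}{\kappa}\Big)^2+2n\log\frac1\nu+2\log\|V\|_q+C_\Theta.$$

*Proof.* Choose $r>1$ and $\eta>0$ with $(2r-1)^2<\Theta(1-4rv\eta)$, and put $q=2r/(r-1)$. By Hölder's inequality,

$$\mathbb E[(Z^*)^2]\le\|V\|_q^2\,\big(\mathbb E[e^{2r\eta F^2}\nu^{-2rJ}]\big)^{1/r}.$$

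Let $N_K=N([0,T]\times K)$. This variable is independent of $F$, is at least $J$, and satisfies $\mathbb E\,\nu^{-N_K}\le e^T$. Moreover,

$$\nu^{-2rJ}\le\nu^{-N_K}\,\nu^{-(2r-1)(n+F/\kappa)}.$$

Apply Proposition 2.3 with $p=(2r-1)\log(1/\nu)/\kappa$ and with $2r\eta$ in place of $\eta$. The strict inequality in the choice of $r$ and $\eta$ absorbs the term linear in $p$. We conclude by (3.2). $\square$

*Proof of Theorem 3.2.* Choose $K=[k_0,k_1]\subset(0,\infty)$ with $\lambda^+(K)>0$. Put $\kappa=\log(1+k_0)$ and $a=(\alpha\delta+\beta)e^{1+\kappa}$. Lemma 3.3 and (3.3) give $J\le C_K+F/\kappa$ and, for any $\eta>0$,

$$Z^*\le\mathcal E^*e^{C_K(1+F)(1+\log(1/\varrho))}\nu^{-J}\le Ve^{\eta F^2}\nu^{-J},\qquad V=\mathcal E^*e^{C_{K,\eta}(1+\log^2\varrho)}.$$

By (3.4) and Proposition 2.3, every moment of $V$ is bounded uniformly in $\varepsilon$. Lemma 3.4 gives $Z^*\in L^2$ and

$$\log\frac1L\le\Theta\,\frac v2\Big(\frac{\log\nu}{\log(1+k_0)}\Big)^2+C_{K,\Theta}\Big(1+\log\frac1\nu\Big)<\infty.\tag{3.8}$$

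This proves the theorem. $\square$

To obtain a minimizer we use the strategies of [3]. They are limits of bounded simple strategies, stopped so that the supremum of $|R|$ is square integrable. The gains are required to converge in $L^2$ at time $T$ and in probability at every stopping time.

**Corollary 3.5 Existence.** *If $\lambda^+\ne0$, the infimum of $\mathbb E[(1-G^w(T))^2]$ over the strategies of [3] equals $L$ and is attained.*

*Proof.* We use [3, Proposition 2.12 and Theorem 3.2], which build on the $\mathcal E$-martingales of [6]. They state that the terminal gains of these strategies form a closed subspace of $L^2$ under the following conditions:

- $R$ is locally square integrable and $R+[R,\mathcal N]$ is a local martingale;
- for every stopping time $\tau\le T$, the variable $\mathcal E(\mathcal N-\mathcal N^\tau)(T)$ has conditional mean one and finite conditional second moment given $\mathcal F_\tau$.

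Take $\mathcal N$ as in the last proof. The first condition holds by construction. Given $\mathcal F_\tau$, the market after $\tau$ has the original form, with a shifted function $m$ and an initial path satisfying (A.3) after scaling. The choices of $a$ and $K$ do not depend on that path. Hence the bound $Z^*\in L^2$ applies conditionally and gives the second condition.

The simple strategies above belong to $\mathcal A$. Conversely, let $w\in\mathcal A$ and stop it when $D$ first exceeds $j$. As $j\to\infty$, the terminal gains converge in $L^2$ by domination. Up to the stopping time the drift of $R$ is bounded, so approximation of $w$ by simple processes in $L^2(dt\otimes\mathbb P)$ also approximates its gain. The two sets of terminal gains thus have the same closure, and the projection of $1$ on it is the required minimizer. $\square$

## 4 Sharp bounds for rare upward jumps

In this section $\varepsilon\to0$ and $\ell=\log(1/\varepsilon)$. For a constant $p\ge1$, let $M=\mathcal E(-pR)$, that is,

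$$M(t)=\exp\Big(-p\int_0^t(m+D-\hat\lambda)ds-p\sigma B(t)-\frac{p^2\sigma^2t}2\Big)\prod_{\tau_i\le t}(1-pk_i).\tag{4.1}$$

Since $D\ge0$, the process $|M|$ is at most $e^{Cp}$ times the absolute value of a square-integrable martingale. For any stopping time $\tau\le T$, the portfolio $pM(t^-)1_{\{t\le\tau\}}$ is therefore admissible. Its terminal gain is $1-M(\tau)$, so

$$L\le\mathbb E[M(\tau)^2].\tag{4.2}$$

**Theorem 4.1 Bounded jumps.** *Assume (A.1)–(A.3), $\lambda^+\ne0$ and $\bar k=\sup\operatorname{supp}\lambda^+<\infty$. Then*

$$\lim_{\varepsilon\to0}\frac{\log(1/L)}{\ell^2}=\frac{\sigma^2T}{2\log^2(1+\bar k)}.$$

*Proof.* Apply (3.8) with $K=[k_0,\bar k]$, where $0<k_0<\bar k$. Then $\log(1/\nu)=\ell+O(1)$. Letting $\varepsilon\to0$, and then $\Theta\downarrow1$ and $k_0\uparrow\bar k$, bounds the upper limit as required.

For the lower limit take $p=(\ell-2\log\ell)/\log(1+\bar k)$ and $\phi(k)=(1-pk)^2(1+k)^p$. By (2.2), (4.1) and $D\ge0$,

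$$M(t)^2S(t)^pe^{p^2\sigma^2t/2}\le e^{Cp}\,\mathcal E(-p\sigma B)(t)\prod_{\tau_i\le t}\phi(k_i).$$

For $k<0$ we have $\phi(k)\le(1+p|k|)^2e^{-p|k|}\le2$. For $0<k\le\bar k$ we have $\varepsilon\phi(k)\le(1+p\bar k)^2\ell^{-2}\le C$. Hence $\int\phi\,d\lambda\le C$.

The process $\mathcal E(-p\sigma B)(t)\,e^{-t\int(\phi-1)d\lambda}\prod_{\tau_i\le t}\phi(k_i)$ is a nonnegative martingale. For every stopping time $\tau\le T$ it follows that

$$\mathbb E\big[M(\tau)^2S(\tau)^pe^{p^2\sigma^2\tau/2}\big]\le e^{Cp}.$$

Put $y=p^{-6/\gamma}$ and $\tau=\inf\{t\ge T-1/p:S(t)\ge y\}\wedge T$. Then

$$\mathbb E\big[M(\tau)^21_{\{S(\tau)\ge y\}}\big]\le\exp(-vp^2/2+Cp\log p).$$

On the complementary event, $\tau=T$ and $S<y$ throughout $[T-1/p,T]$. By Proposition 2.2 this event has probability at most $2e^{-cp^5}$. As the jumps are bounded, (4.1) gives $\mathbb E[M(T)^4]\le e^{Cp^4}$. By the Cauchy–Schwarz inequality, this event contributes at most $e^{-cp^5}$ to $\mathbb E[M(\tau)^2]$ for large $p$. Now (4.2) gives

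$$\log(1/L)\ge vp^2/2-Cp\log p,$$

which completes the proof. $\square$

Larger jumps make the variance decay more slowly. When $\alpha>0$ there is a limit to this effect, because the moving average catches up with the price after a jump of any size.

**Theorem 4.2 Unbounded jumps.** *Assume (A.1)–(A.3) and $\alpha>0$. Suppose that $\lambda^+$ has unbounded support and that*

$$\log\frac1{\lambda^+([x,\infty))}=o(x^s)\quad\text{as }x\to\infty,\quad\text{for every }s>0.\tag{4.3}$$

*Then*

$$\lim_{\varepsilon\to0}\frac{\log(1/L)}{(\ell/\log\ell)^2}=\frac{\sigma^2T}8.$$

We first refine the count of jumps in Section 3. Take $k_0=e^y$ with $y\ge1$, and $K=[k_0,\infty)$. Say that a jump before $\zeta$ is of the *first kind* if $S(\tau_i^-)\le S((\tau_i-\delta)^-)$, and of the *second kind* otherwise. Write $J=J_1+J_2$ accordingly.

**Lemma 4.3 Number of large jumps.** *There are constants $a_0$ and $C$ such that the following holds for all $a\ge a_0$ and $y\ge1$.*

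*(i) $J_1\le C(1+F/y)$.*

*(ii) If $\alpha=0$, then $J_2=0$. If $\alpha>0$ and $y\ge2\log a$, then*

$$(2\log a-C)J_2\le F+J+Ca.$$

*Proof.* (i) Cover $(0,T]$ by $\lceil T/\delta\rceil$ intervals $(s,s+\delta]$ with $s\ge0$. Suppose that one of them contains $n\ge1$ jumps of the first kind, the last at time $t$. By (2.2) and $t-\delta\le s$,

$$\log S(s)-1-F+(n-1)y\le\log S(t^-)\le\log S((t-\delta)^-)\le\log S(s)+U(s).$$

Lemma 3.3(i) gives $(n-1)y\le C+2F$, and (i) follows.

(ii) Take $a_0\ge\max(1,e(\alpha\delta+\beta))$. For $i\le J$ put

$$I_i=\frac1{S(\tau_i^-)}\int_{-\delta}^{\tau_i}S(u)du.$$

A jump of the second kind is active, so $\alpha I_i>a-\beta\ge a/2$. This is impossible if $\alpha=0$.

Let $\alpha>0$. With $\tau_0=0$, put

$$h_i=\tau_i-\tau_{i-1},\qquad d_i=\max_{\tau_{i-1}\le u\le\tau_i}(W(u)-W(\tau_i))\ge0.$$

The definition of $F$ gives $\sum_{i\le J}d_i\le F+J$. By (2.2), $S\le e^{d_i}S(\tau_i^-)$ on $[\tau_{i-1},\tau_i)$. Each jump before $\zeta$ multiplies the price by at least $e^y\ge a^2$. Hence

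$$I_1\le Ce^{d_1},\qquad I_i\le e^{d_i}(a^{-2}I_{i-1}+h_i)\quad(i\ge2).$$

Set $x_i=\log^+(I_i/a)$ for $i\ge1$, and $x_0=C+\log a$ with $C$ large. Using $1+ah_i\le e^{ah_i}$, we get

$$\log(I_i/a)\le x_{i-1}+d_i+ah_i-2\log a,\qquad1\le i\le J.$$

In particular $x_i\le x_{i-1}+d_i+ah_i$ for every $i\le J$. For a jump of the second kind, $I_i/a>1/(2\alpha)$ implies $x_i\le\log(I_i/a)+C$, and so

$$x_i\le x_{i-1}+d_i+ah_i-(2\log a-C).$$

Summing over $i$ gives $0\le x_J\le x_0+F+J+aT-(2\log a-C)J_2$. $\square$

*Proof of Theorem 4.2.* **Upper limit.** Fix $j\ge2$ and $\Theta>1$. Take $a=\ell/\log^3\ell$ and $y=j\log\ell$. By (4.3), $\log(1/\nu)=\ell+o(\ell)$. Combining the two parts of Lemma 4.3, we find for small $\varepsilon$

$$J\le Ca+\frac F\kappa,\qquad\kappa=\frac{2\log a-C}{1+C/j},$$

where $C$ does not depend on $j$.

Let $\eta$ and $q$ be given by Lemma 3.4. We have $D^*\le Ce^F$ and $\int_0^\zeta\chi D\,dt\le C+F$ by Lemma 3.3, used with its parameter $\kappa$ equal to zero. Since the present $\kappa$ tends to infinity, (3.3) gives for small $\varepsilon$

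$$Z^*\le\mathcal E^*e^{(C+F)(1+J)}\nu^{-J}\le\mathcal E^*e^{C_\eta a^2}e^{\eta F^2}\nu^{-J}.\tag{4.4}$$

By Lemma 3.4 and (3.4),

$$\log\frac1L\le\Theta\,\frac v2\,\frac{(\ell+o(\ell))^2}{\kappa^2}+C_\Theta(a\ell+a^2).$$

The last term is $o(\ell^2/\log^2\ell)$, and $\log a\sim\log\ell$. The upper limit is thus at most $\Theta(1+C/j)^2v/8$. Now let $j\to\infty$ and $\Theta\downarrow1$.

**Lower limit.** Take $p=\ell/(2\log\ell)$ and $z=C_1p$, where $C_1\ge1$ will be chosen below. For $x\ge0$ define

$$f(x)=\Big(\frac{x+z}{x+1/z}\Big)^p,\qquad u(x)=\frac{1/z}{x+1/z}+\frac x{x+z}\in[0,1].$$

The function $f$ decreases from $z^{2p}$ to $1$. Uniformly in $x$ and $z$,

$$\frac{xf'}f=-p(1-u),\qquad\frac{x^2f''}f=p^2(1-u)^2+O(p),\qquad\frac{f'}f\le1-\frac p{x+1/z}.$$

Consider an interval $[t_0,t_1]\subset[0,T]$ of length at most $\delta$, and put $I(t)=S(t)^{-1}\int_{t_0}^tS\,ds$. Then $D\ge\alpha I$. A jump of size $k$ divides $I$ by $1+k$, and between jumps

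$$dI=\big(1-I(D+\mu-\hat\lambda-\sigma^2)\big)dt-\sigma I\,dB.$$

By Itô's formula, the drift of $M^2f(I)$ between jumps equals $M^2f(I)$ times

$$\sigma^2p^2\Big(-\frac12+u+\frac{u^2}2\Big)-p(1+u)D+\frac{f'(I)}{f(I)}+O(p),\qquad u=u(I).$$

Since $zu\le I+(I+1/z)^{-1}$, this is at most

$$-\frac{\sigma^2p^2}2+\Big(\frac32\sigma^2-C_1\min(1,\alpha)\Big)p^2u+Cp.\tag{4.5}$$

A jump of size $k$ multiplies $M^2f(I)$ by

$$\Phi(k)=(1-pk)^2\,\frac{f(I/(1+k))}{f(I)}.$$

For upward jumps, $\varepsilon\int\Phi\,d\lambda^+\le C\varepsilon p^2z^{2p}\le C$ when $\varepsilon$ is small, by the choice of $p$.

For downward jumps we distinguish two cases. If $u(I)>1/4$, then $\Phi(k)\le4p^2\le16p^2u(I)$. If $u(I)\le1/4$, then $u\le2u(I)\le1/2$ on $[I,2I]$. As $I/(1+k)\ge I(1+|k|)$, in this case

$$\Phi(k)\le(1+p|k|)^2(1+|k|)^{-p/2}\le(1+p|k|)^2e^{-p|k|/4}\le C.$$

Choose $C_1$ so that $C_1\min(1,\alpha)\ge\frac32\sigma^2+16\lambda^-((-1,0))$. The sum of (4.5) and $\int(\Phi-1)d\lambda$ is then at most $-\sigma^2p^2/2+Cp$. Hence $M^2f(I)e^{(\sigma^2p^2/2-Cp)t}$ is a nonnegative supermartingale on $[t_0,t_1]$, and

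$$\mathbb E[M(t_1)^2]\le z^{2p}e^{-(\sigma^2p^2/2-Cp)(t_1-t_0)}\,\mathbb E[M(t_0)^2].$$

Apply this on $\lceil T/\delta\rceil$ consecutive intervals. By (4.2),

$$\log\frac1L\ge\frac{vp^2}2-Cp\log p\ge\frac v8\Big(\frac\ell{\log\ell}\Big)^2-C\ell.$$

This completes the proof. $\square$

## 5 Applications

### Example 1 : Jumps of a single size

Take the parameters used in the proof of [7, Proposition 5.2], namely $\theta=\beta$ and $\alpha=\beta b$, with $\beta>0$ and $b\ge0$. Let the jumps have a fixed size $k\neq0$ and intensity $\varepsilon$. The reduced model gives

$$\log\frac1L=\frac{T(\mu-b+\beta)^2}{\sigma^2+\varepsilon k^2},$$

which is even in $k$ and bounded as $\varepsilon\to0$.

For the self-financing agent, Theorem 3.1 gives $L=0$ when $-1<k<0$. When $k>0$, Theorems 3.2 and 4.1 show that the maximal Sharpe ratio is finite and that, as $\varepsilon\to0$, it equals

$$\exp\Big((1+o(1))\,\frac{\sigma^2T\log^2\varepsilon}{4\log^2(1+k)}\Big).$$

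Thus the relations imposed in [7] do not extend (1.3) to Problem 1.1, even up to a multiplicative constant independent of $\varepsilon$.

### Example 2 : Merton and Kou jumps

In Merton's model [13], $\log(1+k)$ is Gaussian. In Kou's model [9] it has exponential tails, and we take the upward rate larger than $2$ so that (A.2) holds. In both cases

$$\lambda^+([x,\infty))\ge\exp(-C\log^2x)\quad\text{for large }x.\tag{5.1}$$

This implies (4.3). For $\alpha>0$, the two models therefore share the asymptotics of Theorem 4.2, whatever their jump parameters. Without the moving average, the variance decays only polynomially.

**Proposition 5.1** *Assume (A.1)–(A.3), $\alpha=0$ and (5.1). Then, for small $\varepsilon$,*

$$\varepsilon^C\le L\le C\varepsilon.$$

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, take $a=a_0$ and $y=\sqrt\ell$ in Lemma 4.3. Then $J\le C+CF/\sqrt\ell$, and (5.1) gives $\log(1/\nu)\le C\ell$. Since the coefficient of $F$ tends to zero, (4.4) holds for small $\varepsilon$. Lemma 3.4 with $\Theta=2$, $n=C$ and $\kappa=\sqrt\ell/C$ now gives $\log(1/L)\le C\ell$. $\square$
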